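# A Short Analysis of Fast Composite Optimization and Statistical Recovery in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao, Crawshaw, Luo and Liu (2022) showed that their algorithm Fast-FedDA solves strongly convex composite problems in federated learning at rate $O(1/T)$, with linear speedup in the number of clients. We give a short, self-contained proof of this theorem. It consists of one deterministic telescoping inequality and one variance bound. The algorithm, assumptions and parameters are unchanged, the constants are explicit, and the original restriction on $T$ disappears. The same inequality yields their statistical recovery guarantee for MC-FedDA. For that result we add an explicit lower bound on the number of rounds per stage, and we show that the bound originally assumed is insufficient.

## 1 Introduction

In federated learning (FL), $K$ clients fit a common model while communicating only occasionally (McMahan et al., 2017). When the model should be sparse or of low rank, the task is a composite problem

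$$
\hat w=\arg\min_{w\in\mathcal W}\ \phi(w),\qquad \phi=\mathcal L+h,\qquad \mathcal L=\sum_{k=1}^K\pi_k\mathcal L_k. \tag{1}
$$

Here $\mathcal L_k$ is the smooth loss of client $k$, the weights $\pi_k\ge0$ sum to one, and $h$ is a non-smooth regularizer.

Yuan et al. (2021) introduced federated dual averaging for (1). Bao et al. (2022) adapted it to strongly convex losses and proved a fast rate (their Theorem 2.1). They then developed a multi-stage variant for statistical recovery (their Theorem 3.2). Their proofs are the only ones we know of these results. The proof of the fast rate follows two averaged sequences, one dual and one primal. It expands a pseudo-distance built from both and bounds the drift of the clients from each.

We average the clients' *quadratic models* instead of their iterates. Each model stays centred at the point where its gradient was queried, so strong convexity applies to it directly and no primal average is needed. The minimum values of the accumulated models telescope. Since all models have the same curvature, a client's objective differs from the average one by a linear function, and the drift is bounded by a variance.

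**Table 1.** Ingredients of the two analyses.

| Result | Ingredient | Bao et al. (2022) | This paper |
|---|---|---|---|
| Fast-FedDA | Auxiliary objects | virtual iterate, primal average, pseudo-distance | virtual iterate |
| | Loss inequalities per step | four | two |
| | Drift | two estimates, over pairs of clients | one variance bound |
| MC-FedDA | Concentration | three lemmas, one by symmetrization | one standard inequality |
| | Comparison points | a new minimizer in each stage | two fixed points |
| | Statistical input | three imported results | one lemma, proved here |

Table 1 compares the arguments, and Appendix A credits the tools we use. Our contributions are as follows.

1. We prove the convergence theorem for Fast-FedDA at full strength and for every $T\ge0$. The entire proof is in Appendices B.1 and B.2.
2. From the same lemma we derive the recovery guarantee for MC-FedDA, with the original error constants, under a corrected condition on the number of rounds.

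**Notations.** The norm $\|\cdot\|$ is Euclidean, and $\lesssim$ hides absolute constants. The domain is $\mathcal W=\{w\in\mathbb R^p:\|w\|\le\rho\}$, and initial points lie in $\mathcal W$. We write
$$\mathcal T_k(x,y)=\mathcal L_k(x)-\mathcal L_k(y)-\langle\nabla\mathcal L_k(y),x-y\rangle .$$
Throughout, $0<\mu\le L$ and
$$
a\ge 4L/\mu,\qquad \gamma=2\mu a^3,\qquad \alpha_t=(t+a)^2,\qquad A_t=\sum_{i=0}^t\alpha_i,\qquad A_{-1}=0 .
$$
Samples are independent across clients and steps.

## 2 Federated Composite Optimization

In this section $\mathcal L_k(w)=\mathbb E_{\xi\sim\mathcal P_k}f(w;\xi)$ is a population loss.

**Assumption 1.** For all $k$ and $x,y\in\mathcal W$, we have $\frac\mu2\|x-y\|^2\le\mathcal T_k(x,y)\le\frac L2\|x-y\|^2$.

### 2.1 Fast Federated Dual Averaging

Define
$$
\operatorname{Prox}_t(z)=\arg\min_{w\in\mathcal W}\Big\{\langle w,z-\gamma w_0\rangle+\Big(\frac{\mu A_t}2+\gamma\Big)\frac{\|w\|^2}2+A_th(w)\Big\}.
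$$
Bao et al. store a weighted sum $g_t^k$ of gradients and a weighted sum $\tilde w_t^k$ of iterates. Only the combination $z_t^k=g_t^k-\mu\tilde w_t^k/2$ is ever used, so their algorithm with $E$ local steps per round can be written as follows.

**Algorithm 1 (Fast-FedDA).** Set $w_0^k=w_0$ and $z_{-1}^k=0$. For $t=0,1,\dots$ and each client $k$:

1. Query $G_t^k=\nabla f(w_t^k;\xi_t^k)$ with $\xi_t^k\sim\mathcal P_k$, and set $z_t^k=z_{t-1}^k+\alpha_t(G_t^k-\mu w_t^k/2)$.
2. If $E$ divides $t+1$, replace every $z_t^k$ by $z_t=\sum_l\pi_lz_t^l$.
3. Set $w_{t+1}^k=\operatorname{Prox}_t(z_t^k)$.

The average $z_t$ is defined for every $t$ and is unaffected by step 2. The estimator is
$$
\hat w_{\text{Fast-FedDA}}=\frac1{A_T}\sum_{t=0}^T\alpha_t\operatorname{Prox}_t(z_t). \tag{2}
$$
This is the estimator analysed in the proof of Bao et al. The formula printed in their theorem has a misprinted sign and index (see Appendix C).

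### 2.2 Main Results for Fast-FedDA

**Assumption 2.** The function $h:\mathcal W\to\mathbb R$ is closed and convex.

**Assumption 3.** On $\mathcal W$, the gradient $\nabla\mathcal L$ is $\Lambda$-Lipschitz and $\|\nabla\mathcal L_k-\nabla\mathcal L\|\le H$ for all $k$.

**Assumption 4.** For $w\in\mathcal W$ and $\xi\sim\mathcal P_k$, the noise $\nabla f(w;\xi)-\nabla\mathcal L_k(w)$ has mean zero and second moment at most $\sigma^2$.

Put $\Gamma=H+\Lambda\rho$ and $\bar\sigma^2=\sigma^2\sum_k\pi_k^2$. The following theorem is proved in Appendix B.2.

**Theorem 2.1.** *Let Assumptions 1–4 hold and let $B=\|w_0-\hat w\|^2$. For all $T\ge0$ and $E\ge1$,*
$$
\mathbb E\,\phi(\hat w_{\text{Fast-FedDA}})-\phi(\hat w)\le\frac{4\mu a^3B}{(T+1)^3}+\frac{64\bar\sigma^2}{\mu(T+1)}+\frac{768L\big[(E-1)\sigma^2+(E-1)^2\Gamma^2\big]}{\mu^2(T+1)^2}.
$$

**Remark 2.1.** This implies Theorem 2.1 of Bao et al. term by term. Their hypothesis $T\ge a$ is not needed, and the communication terms vanish when $E=1$. For equal weights $\bar\sigma^2=\sigma^2/K$, so their conclusion of linear speedup with $O(\sqrt{KT})$ rounds for large $T$ is retained.

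## 3 Federated Statistical Recovery

Now $\mathcal L_k$ is an empirical loss, and client $k$ samples from its empirical distribution $\mathcal D_k$. The data are fixed. The goal is to estimate a structured parameter $w^*\in\mathcal W$ through $\phi_\lambda=\mathcal L+\lambda\mathcal R$, where $\mathcal R$ is a norm with dual $\mathcal R^*$. Fix a positive $\lambda_{\rm opt}\ge2\mathcal R^*(\nabla\mathcal L(w^*))$, and let $\hat w_{\rm opt}$ minimize $\phi_{\lambda_{\rm opt}}$ on $\mathcal W$.

### 3.1 Restricted Strong Convexity and Smoothness

We keep Assumption 3 and replace the others as Bao et al. do.

**Assumption 5.** We have $\|\cdot\|\le\mathcal R(\cdot)$. There are subspaces $\mathcal M\subseteq\bar{\mathcal M}\neq\{0\}$ such that $w^*\in\mathcal M$ and $\mathcal R(v+v')=\mathcal R(v)+\mathcal R(v')$ for $v\in\mathcal M$, $v'\in\bar{\mathcal M}^\perp$.

**Assumption 6.** Each $\mathcal L_k$ is convex, and there are $\tau_k,\nu_k\ge0$ such that, on $\mathcal W$,
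$$
\tfrac\mu2\|x-y\|^2-\tau_k\mathcal R^2(x-y)\le\mathcal T_k(x,y)\le\tfrac L2\|x-y\|^2+\nu_k\mathcal R^2(x-y).
$$

**Assumption 7.** For $w\in\mathcal W$ and $\xi\sim\mathcal D_k$, the noise $\Delta=\nabla f(w;\xi)-\nabla\mathcal L_k(w)$ satisfies $\mathbb E\Delta=0$ and $\mathbb E\exp(\|\Delta\|^2/\sigma^2)\le\exp(1)$.

Write $\tau=\sum_k\pi_k\tau_k$, $\nu=\sum_k\pi_k\nu_k$ and $\Psi=\sup_{0\ne v\in\bar{\mathcal M}}\mathcal R(v)/\|v\|\ge1$.

### 3.2 Constrained Federated Dual Averaging

Let $X=\{w\in\mathcal W:\mathcal R(w-w_0)\le\epsilon\}$. Let $\operatorname{CProx}_r(z)$ be $\operatorname{Prox}_r(z/E)$ computed with domain $X$ and $h=\lambda\mathcal R$. We use $R$ for the number of rounds.

**Algorithm 2 (C-FedDA$(w_0,R,E,\epsilon,\lambda)$).** Set $x_0=w_0$ and $g_0=0$. For $r=0,\dots,R-1$, with $\tilde w_r=\sum_{i\le r}\alpha_ix_i$:

1. Client $k$ queries stochastic gradients $G_{r,j}^k$ at $y_{r,0}^k=x_r$ and then at
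$$y_{r,j}^k=\operatorname{CProx}_r\Big(g_r+\alpha_r\sum_{i<j}G_{r,i}^k-\frac{\mu E}2\tilde w_r\Big),\qquad 1\le j<E.$$
2. The server sets $g_{r+1}=g_r+\alpha_r\sum_{j,k}\pi_kG_{r,j}^k$ and $x_{r+1}=\operatorname{CProx}_r(g_{r+1}-\mu E\tilde w_r/2)$.

Return $\bar x=\sum_{r<R}\alpha_rx_{r+1}/A_{R-1}$.

**Proposition 3.1.** *Let Assumptions 3 and 5–7 hold. Fix $\lambda\ge\lambda_{\rm opt}$, $u\in X$ and $\delta\in(0,1)$. Put $T=RE$ and $\iota=\log(2/\delta)$. With probability at least $1-\delta$,*
$$
\phi_\lambda(\bar x)-\phi_\lambda(u)\lesssim\frac{\mu a^3\epsilon^2}{R^3}+\frac{L\lambda\epsilon}{\mu R}+\frac{L\sigma^2\iota}{\mu^2RT}+\frac{L\Gamma^2}{\mu^2R^2}+\frac{\bar\sigma^2\iota}{\mu T}+\epsilon\bar\sigma\sqrt{\frac\iota T}+(\tau+\nu)\epsilon^2. \tag{3}
$$

The proof is in Appendix B.3.

**Remark 3.1.** This proposition plays the role of the intermediate Theorem 3.1 of Bao et al. Their bound lacks the second term of (3), and we do not claim it. The term arises because a client's partial gradient sum has fewer summands than the server's full sum, which the proof of their Lemma B.7 does not account for. It does not affect the statistical precision.

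### 3.3 Main Results for MC-FedDA

**Algorithm 3 (MC-FedDA).** Given $\hat w_0$ and $\lambda_0=2^{M-1}\lambda_{\rm opt}$, for $m=0,\dots,M-1$ set
$$
\lambda_m=2^{-m}\lambda_0,\qquad\epsilon_m=108\Psi^2\lambda_m/\mu,\qquad\hat w_{m+1}=\text{C-FedDA}(\hat w_m,R_m,E_m,\epsilon_m,\lambda_m).
$$

**Theorem 3.2.** *For every $c>0$ there is a constant $C$ with the following property. Let Assumptions 3 and 5–7 hold, with $C(\tau+\nu)\Psi^2\le\mu$ and $\mathcal R(\hat w_0-\hat w_{\rm opt})\le84\Psi^2\lambda_0/\mu$. Suppose that, with $T_m=R_mE_m$,*
$$
T_m\ge\frac{C\bar\sigma^2\log(2M/\delta)}{\lambda_m^2},\qquad E_m^2\le\frac{c\,\bar\sigma^2\mu T_m}{L\Gamma^2},\qquad R_m\ge a\max\Big\{C\Psi^{2/3},\frac K{\Psi^2}\Big\}. \tag{4}
$$
*Then, with probability at least $1-\delta$,*
$$
\phi_{\lambda_{\rm opt}}(\hat w_M)-\phi_{\lambda_{\rm opt}}(\hat w_{\rm opt})\le\frac{\Psi^2\lambda_{\rm opt}^2}\mu,\qquad\|\hat w_M-w^*\|\le\frac{4\Psi\lambda_{\rm opt}}\mu .
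$$
*If each $T_m$ is of the order of its lower bound in (4), then $\sum_mT_m=O(\bar\sigma^2\log(2M/\delta)/\lambda_{\rm opt}^2)$.*

The proof is in Appendix B.4.

**Remark 3.2.** The first two conditions in (4) are the choices of Bao et al. The third strengthens their requirement $R_m\ge a$, which is insufficient (Appendix C). The second condition gives $R_m^2\ge L\Gamma^2T_m/(c\mu\bar\sigma^2)$, so the third is automatic when $T_m$ is large.

## 4 Conclusion

Averaging the local models reduces the analysis of Fast-FedDA to a telescoping sum and a variance bound. The telescoping inequality holds pathwise and for every comparison point. It therefore also gives high-probability bounds against the true parameter, which is what statistical recovery requires.

## A Related Work

**Dual Averaging.** The method is due to Nesterov (2009), with composite and strongly convex versions by Xiao (2010) and Chen et al. (2012). The telescoping in Lemma B.1 is the standard be-the-leader argument (Kalai and Vempala, 2005) with the strong convexity term retained; see McMahan (2017). Using that term to absorb smoothness and noise follows Lan (2012). Treating gradients at nearby points as an inexact model follows Devolder et al. (2014).

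The closest general template we know is the inexact dual averaging analysis of Gao et al. (2025, Lemma 3.2 and Theorem 3.3). It also combines virtual iterates with stability under linear perturbations. It uses linearized losses at a single query point per step and does not exploit strong convexity.

**Federated Learning.** Virtual iterates formed from averaged dual variables appear in Duchi et al. (2012) and Yuan et al. (2021). Ours is the same sequence that Bao et al. use. The weights $\alpha_t$, and the bound of a variance by a second moment in the drift estimate, come from Stich (2019). Later work on composite FL, such as Bai and Bullins (2023), Zhang et al. (2023) and Huang et al. (2026), analyses other algorithms.

**Statistical Recovery.** Agarwal et al. (2012) shrink the radius and the penalty together across stages. Lemma B.2 is the basic inequality argument of Negahban et al. (2012), applied to an approximate minimizer. Comparing each stage directly with the true parameter appears, in the centralized setting, in Ilandarideva et al. (2023).

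## B Proof of Main Results

### B.1 A Deterministic Inequality

Let $F$ be closed and $\beta$-strongly convex on a compact convex set, with minimizer $x$. Comparing $F(x)$ with $F(x+s(w-x))$ and letting $s\downarrow0$ gives
$$F(w)\ge F(x)+\tfrac\beta2\|w-x\|^2. \tag{5}$$
If $y$ minimizes $F+\langle d,\cdot\rangle$, adding (5) for the two functions gives
$$\beta\|x-y\|^2\le\langle d,x-y\rangle. \tag{6}$$

Put $\beta_t=\gamma+\mu A_{t-1}/2$ and $\eta_t=\alpha_t/\beta_t$. Since $a\ge4$ and $(s+1)^3-s^3\le4s^2$ for $s\ge4$, we have $4A_{t-1}\ge n^3-a^3\ge tn^2$, where $n=t+a$. Hence $8\beta_t/\mu\ge n^3+15a^3$, which is at least $4an^2$ by AM–GM. It follows that
$$\eta_t\le\frac8{\mu(t+a)},\qquad \eta_t\le\frac2{\mu a}\le\frac1{2L}.$$
For a horizon $N\ge1$ we have $A_{N-1}\ge N(N+a)^2/4$, so the weights $\theta_t=\alpha_t/A_{N-1}$, $t<N$, satisfy
$$
\theta_t\le\frac4N,\qquad\theta_t\eta_t\le\frac{32}{\mu N^2},\qquad\theta_t\eta_t^2\le\frac{256}{\mu^2N^3}. \tag{7}
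$$

**Lemma B.1.** *Let $X$ be compact and convex, with $w_0,u\in X$. Let $\phi:X\to\mathbb R$ be convex, and let each $\ell_t:X\to\mathbb R$ be closed and $\frac\mu2$-strongly convex. Let $x_t$ minimize*
$$F_t=\frac\gamma2\|\cdot-w_0\|^2+\sum_{i<t}\alpha_i\ell_i$$
*on $X$, and put $s_t=\|x_{t+1}-x_t\|$. Suppose that vectors $\Delta_t$ and numbers $e_t$ satisfy, for $t<N$,*
$$
\phi(x_{t+1})-\phi(u)\le\ell_t(x_{t+1})-\ell_t(u)+\langle\Delta_t,u-x_{t+1}\rangle+\tfrac{3L}4s_t^2+e_t. \tag{8}
$$
*Then*
$$
\phi\Big(\sum_{t<N}\theta_tx_{t+1}\Big)-\phi(u)\le\frac{4\mu a^3\|u-w_0\|^2}{N^3}+\sum_{t<N}\theta_t\Big[\langle\Delta_t,u-x_t\rangle+2\eta_t\|\Delta_t\|^2+e_t\Big]. \tag{9}
$$

*Proof.* The function $F_t$ is $\beta_t$-strongly convex, so (5) gives
$$\min F_{t+1}=F_t(x_{t+1})+\alpha_t\ell_t(x_{t+1})\ge\min F_t+\tfrac{\beta_t}2s_t^2+\alpha_t\ell_t(x_{t+1}).$$
Sum over $t$, using $\min F_0=0$ and $\min F_N\le F_N(u)$:
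$$
\sum_{t<N}\alpha_t\Big[\ell_t(x_{t+1})-\ell_t(u)+\frac{s_t^2}{2\eta_t}\Big]\le\frac\gamma2\|u-w_0\|^2 .
$$
By Young's inequality and $L\le1/(2\eta_t)$,
$$\langle\Delta_t,x_t-x_{t+1}\rangle+\tfrac{3L}4s_t^2\le2\eta_t\|\Delta_t\|^2+\Big(\frac18+\frac38\Big)\frac{s_t^2}{\eta_t}.$$
Insert this in (8), average with the weights $\theta_t$, and apply Jensen's inequality and $A_{N-1}\ge N^3/4$. ∎

In both applications, (8) comes from the identity
$$
\mathcal L_k(x)-\mathcal L_k(u)=\langle\nabla\mathcal L_k(y),x-u\rangle+\mathcal T_k(x,y)-\mathcal T_k(u,y). \tag{10}
$$

### B.2 Proof of Theorem 2.1

Take $X=\mathcal W$, $u=\hat w$, $N=T+1$ and
$$
\ell_t(w)=\sum_k\pi_k\Big[\langle G_t^k,w\rangle+\frac\mu4\|w-w_t^k\|^2\Big]+h(w).
$$
Expanding the squares shows that $x_{t+1}=\operatorname{Prox}_t(z_t)$. Thus the average in (9) is the estimator (2). Let $\Delta_t^k=G_t^k-\nabla\mathcal L_k(w_t^k)$ and $\Delta_t=\sum_k\pi_k\Delta_t^k$.

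*The model inequality.* Use (10) with $x=x_{t+1}$ and $y=w_t^k$. Assumption 1 and Young's inequality give
$$
\mathcal T_k(x,y)\le\tfrac{3L}4s_t^2+\tfrac{3L}2\|x_t-y\|^2,\qquad-\mathcal T_k(u,y)\le\tfrac\mu4\|x-y\|^2-\tfrac\mu4\|u-y\|^2 .
$$
Averaging over $k$ and adding $h(x)-h(u)$ proves (8) with
$$e_t=\frac{3L}2\sum_k\pi_k\|x_t-w_t^k\|^2 .$$

*The drift.* The dual variables agree after each synchronization. Hence $z_{t-1}^k-z_{t-1}=S^k-\sum_l\pi_lS^l$, where
$$
S^k=\sum_{i=E\lfloor t/E\rfloor}^{t-1}\alpha_i\big(\Delta_i^k+b_i^k\big),\qquad b_i^k=\nabla\mathcal L_k(w_i^k)-\frac\mu2w_i^k-\nabla\mathcal L(0).
$$
We were free to subtract $\nabla\mathcal L(0)$ because it is common to all clients.

For $w\in\mathcal W$, the vector $v=\nabla\mathcal L(w)-\nabla\mathcal L(0)$ satisfies $\langle v,w\rangle\ge\mu\|w\|^2$, so $\|v-\mu w/2\|\le\|v\|\le\Lambda\rho$. Therefore $\|b_i^k\|\le\Gamma$. The sum $S^k$ has at most $E-1$ terms, and the $\Delta_i^k$ are martingale differences. Thus
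$$\mathbb E\|S^k\|^2\le2\alpha_t^2V,\qquad V=(E-1)\sigma^2+(E-1)^2\Gamma^2 .$$
The point $w_t^k$ minimizes $F_t+\langle z_{t-1}^k-z_{t-1},\cdot\rangle$. By (6), and since a variance is at most the second moment,
$$
\sum_k\pi_k\|x_t-w_t^k\|^2\le\frac1{\beta_t^2}\sum_k\pi_k\Big\|S^k-\sum_l\pi_lS^l\Big\|^2\le\frac1{\beta_t^2}\sum_k\pi_k\|S^k\|^2 .
$$
So $\mathbb Ee_t\le3L\eta_t^2V$.

*Taking expectations.* The point $x_t$ depends only on samples drawn before step $t$, so $\mathbb E\langle\Delta_t,u-x_t\rangle=0$. Independence across clients gives $\mathbb E\|\Delta_t\|^2\le\bar\sigma^2$. By (7), the expectation of the right side of (9) is at most
$$\frac{4\mu a^3B}{N^3}+\frac{64\bar\sigma^2}{\mu N}+\frac{768LV}{\mu^2N^2}.\qquad∎$$

### B.3 Proof of Proposition 3.1

We use one concentration inequality (Juditsky and Nemirovski, 2008, Theorem 2.1(ii)). Let $\zeta_i$ be martingale differences in a Euclidean space with $\mathbb E[\exp(\|\zeta_i\|^2/\sigma_i^2)\mid\text{past}]\le\exp(1)$ for deterministic $\sigma_i$. Then for all $s\ge0$,
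$$\mathbb P\Big(\Big\|\sum_i\zeta_i\Big\|\ge\sqrt2(1+s)\Big(\sum_i\sigma_i^2\Big)^{1/2}\Big)\le\exp(-s^2/3).$$
In terms of the Orlicz norm $\|Y\|_{\psi}=\inf\{b>0:\mathbb E\exp(|Y|/b)\le2\}$, integrating this tail gives
$$\Big\|\,\big\|\textstyle\sum_i\zeta_i\big\|^2\Big\|_\psi\lesssim\sum_i\sigma_i^2. \tag{11}$$

Write $\operatorname{avg}$ for $\frac1E\sum_{j<E}\sum_k\pi_k$, and put
$$\Delta_{r,j}^k=G_{r,j}^k-\nabla\mathcal L_k(y_{r,j}^k),\qquad\Delta_r=\operatorname{avg}\Delta_{r,j}^k,\qquad U_{r,j}^k=\frac1E\sum_{i<j}\Delta_{r,i}^k.$$
We apply Lemma B.1 to rounds, with $N=R$, $\phi=\phi_\lambda$ and
$$\ell_r(w)=\langle\operatorname{avg}G_{r,j}^k,w\rangle+\tfrac\mu4\|w-x_r\|^2+\lambda\mathcal R(w).$$
Expanding the squares shows that the minimizers $x_r$ of the lemma are the server iterates. Note that $X$ has diameter at most $2\epsilon$ in both norms.

*The drift.* Let $y=y_{r,j}^k$ with $j\ge1$, and let $q=\|x_{r+1}-y\|$. Then $y$ minimizes $F_{r+1}+\alpha_r\langle d,\cdot\rangle$, where
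$$d=\frac1E\sum_{i<j}G_{r,i}^k-\frac1E\sum_{i<E}\sum_l\pi_lG_{r,i}^l.$$
Every exact local gradient is within $2\Gamma$ of $\nabla\mathcal L(w^*)$. Hence
$$d=(j/E-1)\nabla\mathcal L(w^*)+d',\qquad\|d'\|\le D_{r,j}^k:=4\Gamma+\|U_{r,j}^k\|+\|\Delta_r\|.$$
Since $\mathcal R^*(\nabla\mathcal L(w^*))\le\lambda/2$ and $\beta_{r+1}\ge\beta_r$, (6) gives $q^2\le\eta_r(\lambda\epsilon+D_{r,j}^kq)$. Therefore
$$q^2\le2\eta_r\lambda\epsilon+\eta_r^2(D_{r,j}^k)^2.$$

*The model inequality.* Assumption 6, the bound $\|u-x_r\|^2\le2\|u-y\|^2+4q^2+4s_r^2$ and $\mu\le L$ give
$$
\mathcal T_k(x_{r+1},y)-\mathcal T_k(u,y)\le\tfrac\mu4\big(s_r^2-\|u-x_r\|^2\big)+\tfrac{3L}4s_r^2+4(\tau_k+\nu_k)\epsilon^2+\tfrac{3L}2q^2 .
$$
For $j=0$ we have $y=x_r$, and Assumption 6 gives the same inequality without its last term. Averaging (10) proves (8) with
$$e_r=4(\tau+\nu)\epsilon^2+3L\eta_r\lambda\epsilon+\tfrac{3L}2\eta_r^2\operatorname{avg}(D_{r,j}^k)^2 .$$

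*Concentration.* By (7) and $L\eta_r\le1/2$, the right side of (9) is at most a constant times the sum of the first, second, fourth and seventh terms of (3) and $|Z|+Q$, where
$$
Z=\sum_r\theta_r\langle\Delta_r,u-x_r\rangle,\qquad Q=\sum_r\theta_r\Big[\eta_r\|\Delta_r\|^2+L\eta_r^2\operatorname{avg}\|U_{r,j}^k\|^2\Big].
$$
Ordered lexicographically by $(r,j,k)$, the $\Delta_{r,j}^k$ are martingale differences, and $x_r$ is known before round $r$. Apply (11) to $\Delta_r$, $U_{r,j}^k$ and $Z$, with $\sigma_i$ equal to $\pi_k\sigma/E$, $\sigma/E$ and $2\epsilon\theta_r\pi_k\sigma/E$ respectively. This gives
$$
\big\|\|\Delta_r\|^2\big\|_\psi\lesssim\frac{\bar\sigma^2}E,\qquad\big\|\|U_{r,j}^k\|^2\big\|_\psi\lesssim\frac{\sigma^2}E,\qquad\|Z^2\|_\psi\lesssim\frac{\epsilon^2\bar\sigma^2}T .
$$
The triangle inequality and (7) then give $\|Q\|_\psi\lesssim\bar\sigma^2/(\mu T)+L\sigma^2/(\mu^2RT)$. By Markov's inequality, $|Y|\le\|Y\|_\psi\log(4/\delta)$ with probability at least $1-\delta/2$. Taking $Y=Q$ and $Y=Z^2$ yields the remaining three terms of (3). ∎

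### B.4 Proof of Theorem 3.2

**Lemma B.2.** *Let Assumptions 5 and 6 hold, with $324\tau\Psi^2\le\mu$ and $\lambda\ge\lambda_{\rm opt}$. If $w\in\mathcal W$ and $\phi_\lambda(w)\le\phi_\lambda(w^*)+\Psi^2\lambda^2/\mu$, then*
$$\|w-w^*\|\le4\Psi\lambda/\mu,\qquad\mathcal R(w-w^*)\le18\Psi^2\lambda/\mu .$$

*Proof.* Write $w-w^*=v_1+v_2$ with $v_1\in\bar{\mathcal M}$ and $v_2\in\bar{\mathcal M}^\perp$. Put $b=\mu\|w-w^*\|/(\Psi\lambda)$, so that $\mathcal R(v_1)\le b\Psi^2\lambda/\mu$. Decomposability and the choice of $\lambda$ give
$$\mathcal R(w)-\mathcal R(w^*)\ge\mathcal R(v_2)-\mathcal R(v_1),\qquad\langle\nabla\mathcal L(w^*),w-w^*\rangle\ge-\tfrac\lambda2\big(\mathcal R(v_1)+\mathcal R(v_2)\big).$$
Hence
$$\sum_k\pi_k\mathcal T_k(w,w^*)+\frac\lambda2\mathcal R(v_2)\le\Big(\frac{3b}2+1\Big)\frac{\Psi^2\lambda^2}\mu .$$
Both terms on the left are nonnegative. Keeping the second gives $\mathcal R(w-w^*)\le(4b+2)\Psi^2\lambda/\mu$. Keeping the first and using Assumption 6 gives
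$$\frac{b^2}2\le\frac{(4b+2)^2}{324}+\frac{3b}2+1 .$$
Equality holds at $b=4$, and the right side divided by $b^2$ is strictly decreasing. So $b\le4$, which proves both claims. ∎

*Proof of Theorem 3.2.* Consider (3) at stage $m$, with $\delta/M$ in place of $\delta$, and divide by $\Psi^2\lambda_m^2/\mu$. Use the hypotheses together with $L/\mu\le a$, $\Psi\ge1$ and $\sigma^2\le K\bar\sigma^2$. Up to absolute constants, the seven terms are at most
$$C^{-3},\quad C^{-1},\quad C^{-1},\quad cC^{-1},\quad C^{-1},\quad C^{-1/2},\quad C^{-1}.$$
Let $X_m$ be the feasible set of stage $m$, and take $C\ge324$ large enough. Then, conditionally on the earlier stages, each fixed $u\in X_m$ satisfies
$$\phi_{\lambda_m}(\hat w_{m+1})\le\phi_{\lambda_m}(u)+\Psi^2\lambda_m^2/\mu \tag{12}$$
with probability at least $1-\delta/M$.

Lemma B.2 applied to $\hat w_{\rm opt}$ gives $\mathcal R(\hat w_{\rm opt}-w^*)\le18\Psi^2\lambda_{\rm opt}/\mu$. Since $84+18\le108$, the set $X_0$ contains both $w^*$ and $\hat w_{\rm opt}$.

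Suppose $X_m$ contains both points and $m<M-1$. If (12) holds with $u=w^*$, Lemma B.2 gives $\mathcal R(\hat w_{m+1}-w^*)\le36\Psi^2\lambda_{m+1}/\mu$. Since $36+18\le108$, the set $X_{m+1}$ also contains both points.

In the last stage, use (12) with $u=\hat w_{\rm opt}$. This is the first conclusion. The second follows from Lemma B.2, because $\phi_{\lambda_{\rm opt}}(\hat w_{\rm opt})\le\phi_{\lambda_{\rm opt}}(w^*)$. The total failure probability is at most $\delta$. The iteration count follows from $\sum_m\lambda_m^{-2}\le\frac43\lambda_{\rm opt}^{-2}$. ∎

## C Additional Remarks on the Original Statements

The following examples justify our departures from the printed statements of Bao et al. All have $p=K=E=1$, $\mu=L=1$ and exact gradients.

**The estimator in Theorem 2.1.** The printed formula has $\operatorname{Prox}_{t+1}(g_t+\mu\tilde w_t/2)$, whereas their proof and (2) use $\operatorname{Prox}_t(g_t-\mu\tilde w_t/2)$. Both corrections are needed. Let $\rho=1$.

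- *Sign.* Take $\mathcal L(w)=(w-1)^2/2$, $h=0$ and $w_0=1$. Every iterate equals $\hat w=1$. The printed points are $(\gamma-A_t/2)/(\gamma+A_{t+1}/2)$, which tend to $-1$.
- *Index.* Take $\mathcal L(w)=w^2/2-bw$, $h(w)=bw$ and $w_0=0$. Every iterate equals $\hat w=0$. For large $b$, however, $\operatorname{Prox}_{t+1}(-bA_t)=-1$ for all $t\le T$. The error is then $1/2$, while the claimed bound is independent of $b$ and tends to zero.

**The number of rounds in Theorem 3.2.** Take $f(w;\xi)=w^2/2$, $\mathcal R=|\cdot|$, $M=\lambda_0=\Psi=1$ and $\rho=\hat w_0=84$. Then $w^*=\hat w_{\rm opt}=0$ and $\tau=\nu=0$. Let $a$ be a large integer, and run $a$ or $a+1$ rounds.

Since $\sigma$ is only an upper bound on the noise, we may take $\sigma^2$ proportional to $a$. Then $T_0$ has the prescribed order and the first two conditions in (4) hold, whatever their constants. For $r\le a+1$ we have $A_{r-1}\le3a^3$, and all iterates are at most $84$. The soft-thresholding formula therefore gives
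$$
x_r\ge\frac{168a^3-43A_{r-1}}{2a^3+A_{r-1}/2}\ge\frac{39}{3.5}>11 .
$$
The output is at distance more than $11$ from $w^*$, whereas the claimed bound is $4$. So the requirement $R_m\ge a$ must be strengthened.
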